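# The Price of Byzantine Resilience in Federated Low Rank Phase Retrieval: Polynomial-Time Algorithms and a Nearly Matching Low-Degree Lower Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

We study low rank phase retrieval (LRPR) when the columns of an $n\times q$ rank-$r$ matrix are divided among $L\le n$ nodes, and a fixed set of $\tau L$ nodes, $\tau<1/2$, is Byzantine. The measurements are noiseless magnitudes of real Gaussian projections. The columns of each honest node are well spread in the common column space, and may otherwise differ arbitrarily across nodes. We give two results on the per-node sample size

$$s^\star=\frac nL\,\min\Big\{\sqrt L,\ \exp\Big(\frac{\tau r}{2(1-\tau)}\Big)\Big\}.$$

Both hold up to factors polynomial in $r$, the inverse spread, $1/(1-2\tau)$ and $\log(nq)$. First, $s^\star$ samples per node suffice to recover every honest column to any accuracy in polynomial time, provided the number of samples per column exceeds one such factor. Second, below $s^\star$ there is an attack under which polynomials of polylogarithmic degree cannot tell the data from noise. Exhaustive search needs only $n/L$ samples per node. The second result is evidence of computational hardness, not a lower bound against all polynomial-time algorithms.

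## 1. Introduction

Nodes join a federation because none of them has enough data to learn alone. A Byzantine-resilient algorithm should preserve this benefit when some nodes collude, see all the data, and send arbitrary messages. We ask how much of the benefit can be preserved in LRPR, which is the problem of recovering a low rank matrix from magnitudes of linear projections of its columns. It is used, for example, in dynamic Fourier ptychography.

Singh, Abbasi and Vaswani (2025) gave Byzantine-resilient algorithms for three vertically federated problems: matrix completion, column-wise sensing (LRCS) and LRPR. Their LRPR guarantee needs order $nr^3$ samples at every node, which is enough for that node to solve its problem alone. It also needs the matrices of different nodes to be nearly equal, and its error bound does not go below their difference. This leaves open whether collaboration helps under attack, and by how much.

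**Related Work.** LRPR was introduced by Vaswani, Nayer and Eldar (2017). Nayer and Vaswani (2023) developed the alternating gradient descent and minimization (AltGDmin) algorithm for it. To our knowledge, Corollary 4.2 of Singh et al. (2025) is the only earlier Byzantine guarantee for vertically federated LRPR.

For shared representations, Toso et al. (2026) remove the heterogeneity bias. Their analysis assumes an initial point near the truth and fresh samples in each round. Kong et al. (2020) treat linear tasks, with a corrupted fraction that is inverse polynomial in the number of mixture components. For phase retrieval of one vector, Buna and Rebeschini (2025) tolerate a small constant fraction of corrupted samples with near-linear sample size, and Das and Batra (2026) do so in polynomial time. Computational gaps caused by outliers are known for covariance estimation in spectral norm (Diakonikolas et al., 2017, 2024). In these last four works single samples are corrupted, so there is no dependence on a number of nodes.

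Several of our tools are borrowed:

- the subspace filter of Diakonikolas et al. (2021);
- the passage from first to second moments on a large subset (Steinhardt et al., 2018);
- the Kronecker-product certificate of Hopkins, Shi and Steurer (2015), and the use of moment certificates for robustness (Kothari & Steurer, 2017);
- initialization from large magnitudes (Wang et al., 2018), $\ell_1$ fitting of lifted measurements (Candès & Li, 2014), and preconditioned factor updates (Tong et al., 2021);
- the hidden-direction moment matching of Diakonikolas et al. (2017), analyzed by the low-degree method (Hopkins, 2018; Kunisky et al., 2019).

**Contributions and Novelty.** Put $\gamma=\tau/(1-\tau)$. Table 1 summarizes the results, under the assumptions of Section 2.

(1) We give a polynomial-time algorithm whose per-node sample size is $(n/L)\min\{\sqrt L,e^{\gamma r/2}\}$, up to the factors listed in the abstract. It tolerates any honest majority and has no heterogeneity bound or error floor. For fixed rank and spread, it gains a factor $L$ from collaboration, up to a logarithm.

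(2) We prove a low-degree lower bound with the same two terms, including the constant in the exponent. With 40% Byzantine nodes, the price of efficient resilience in this model is therefore $\min\{\sqrt L,e^{r/3}\}$. This price disappears if computation is unlimited, or if the signs of the measurements are observed.

The exponent has a simple origin. A measurement of normalized magnitude $u$ raises the variance of its sensing vector along the column by about $u^2$. Averaged over columns, this can be as little as $u^2/r$ in every direction. A Byzantine node can lower a unit variance by at most one. The honest nodes thus prevail when $(1-\tau)u^2/r>\tau$, and such measurements occur with frequency about $e^{-\gamma r/2}$. The main algorithmic difficulty is to reach this exponent for ill-conditioned matrices too.

| Method | Samples per node | Error | Byzantine fraction | Time |
|---|---|---|---|---|
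| Singh et al. (2025) | $n\log(1/\epsilon)$ | $\max(\epsilon,\text{heterogeneity})$ | $<0.4$ | polynomial |
| Theorem 2.3 | $\frac nL\min\{\sqrt L,e^{\gamma r/2}\}$ | $\epsilon$ | $<1/2$ | polynomial |
| Theorem 2.3, with search | $n/L$ | $\epsilon$ | $<1/2$ | exponential |
| Theorem 4.1 (lower bound) | $\frac nL\min\{\sqrt L,e^{\gamma r/2}\}$ | detection | $<1/2$ | low degree |

*Table 1: Factors polynomial in $r$, conditioning, $1/(1-2\tau)$ and $\log(nq)$ are omitted. Our polynomial has a large, unoptimized degree, so the first row can be smaller when $L$ is small relative to $r$.*

## 2. Secure Federated LRPR

**Problem Setting.** The column indices are partitioned into sets $\mathcal S_1,\dots,\mathcal S_L$ of size $\tilde q=q/L$, where $L\le n$. For $k\in\mathcal S_\ell$, an honest node $\ell$ holds $A_k\in\mathbb R^{m\times n}$ and $z_k=|A_kx_k^*|$. All entries of all $A_k$ are independent standard Gaussians. The honest columns $x_k^*$ are nonzero and lie in the span of an orthonormal $U^*\in\mathbb R^{n\times r}$, $r<n$. Each node has $s=m\tilde q$ samples.

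The Byzantine set is fixed before the $A_k$ are drawn. Its members know $U^*$ and all the data, and may send anything to the center. The goal is to recover $U^*$ and each honest column up to sign.

**Notation.** For a subspace $V$, $P_V$ is its projector, $P_V^\perp=I-P_V$, and $\mathrm{SD}(V)=\|P_V^\perp U^*\|_F$. We identify an orthonormal matrix with its span and write $P^*=P_{U^*}$. The norms $\|\cdot\|$ and $\|\cdot\|_*$ are the spectral and nuclear norms. Let $\bar x_k=x_k^*/\|x_k^*\|$. For a standard Gaussian $g$, $\phi$ is its density and $\psi(u)=\Pr(|g|>u)$. The letters $c,C$ denote positive numerical constants that may change between uses. Running times treat eigendecompositions and linear and semidefinite programs as polynomial-time primitives.

**Definition 2.1 (Filter).** Given symmetric $n\times n$ matrices $N_1,\dots,N_p$ and $0<\theta\le1/7$, put $K=\lceil4/\theta^2\rceil$. If $K\ge n$, $\mathrm{Filter}_\theta$ returns $\mathbb R^n$. Otherwise it starts from weights $w_i=1$ and repeats these steps.

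1. Let $P$ project onto the top $K$ eigenvectors of $\sum_iw_iN_i$, and put $\sigma_i=(\operatorname{tr}PN_i)_+/K$.
2. If $\sum_iw_i\sigma_i\le\theta p$, return the range of $P$.
3. Otherwise multiply each positive $w_i$ by $1-\sigma_i/\max_{j:w_j>0}\sigma_j$.

**Definition 2.2 (Vote; cf. Hsu & Sabato, 2016).** Given $L$ matrices, Vote returns an input that is the center of a smallest Frobenius ball containing more than $L/2$ inputs, among balls centered at inputs.

**Assumptions.** The algorithm knows $r$ and the two parameters below.

**Assumption 1.** At most $\tau L$ nodes are Byzantine, where $\tau L$ is an integer and $\beta:=1-2\tau>0$.

**Assumption 2 (Spread).** For some $\lambda>0$, every honest node satisfies $\Gamma_\ell:=\frac1{\tilde q}\sum_{k\in\mathcal S_\ell}\bar x_k\bar x_k^\top\succeq\lambda P^*$.

Necessarily $\lambda\le1/r$. The right incoherence $\mu$ and condition number $\tilde\kappa$ of Singh et al. give Assumption 2 with $\lambda=1/(\mu^2\tilde\kappa^2r)$. Their heterogeneity assumption is not needed.

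### 2.1. Filter-AltGDmin

Let $\Lambda=2/(\beta\lambda)$. For a large numerical constant $C_0$, set

$$\theta_1=\Lambda^{-C_0},\quad\delta=\theta_1^{C_0},\quad\theta=\delta^{C_0},\quad\eta=\theta^{C_0},\qquad\zeta=\lambda\delta^4/2,\quad\delta_t=2^{-t}\delta .$$

Since $\Lambda\ge\max\{2,r,1/\lambda,1/\beta\}$, all comparisons between these parameters below hold once $C_0$ is large. The constants $c,C$ do not depend on $C_0$.

**Local statistics.** The measurements of each column are split once into three equal blocks. In the algorithm and its analysis, $m$ is the size of one block; this affects only constants.

The first block gives the root mean square magnitude $\nu_k$. The node divides the other magnitudes by $\nu_k$, so that they become measurements of $x_k=x_k^*/\nu_k$. We denote the second block by $(A_k,z_k)$, with rows $a_{ik}^\top$, and the third by $(A_k',z_k')$.

For a standard Gaussian vector $a$ and a unit vector $\bar x$,

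$$\mathbb E\big[\mathbf 1\{|a^\top\bar x|>u\}\,aa^\top\big]=\psi(u)I+2u\phi(u)\,\bar x\bar x^\top.\tag{1}$$

With $c_0=2\phi(1)$, we accordingly estimate $\bar x_k\bar x_k^\top$ and $\Gamma_\ell$ by

$$M_k=\frac1{c_0m}\sum_i\mathbf 1\{z_{ik}>1\}(a_{ik}a_{ik}^\top-I),\qquad\bar M_\ell=\frac1{\tilde q}\sum_{k\in\mathcal S_\ell}M_k .$$

Given a subspace $V$, let $\mathcal R_\ell(V)$ be the $\lceil\zeta\tilde q\rceil$ columns in $\mathcal S_\ell$ with the smallest $\operatorname{tr}(P_VM_k)$, with ties broken by index. These are the columns that $V$ appears to explain least. Put

$$u_0^2=1+\gamma r,\qquad h=2u_0\phi(u_0)/\psi(u_0)\ge u_0^2,$$

where the inequality is Mills' bound. The *tail matrix* of node $\ell$ is

$$N_\ell(V)=\frac1h\Big(\frac1{|\mathcal R_\ell(V)|\,m\,\psi(u_0)}\sum_{k\in\mathcal R_\ell(V)}\sum_i\mathbf 1\{z'_{ik}>u_0\}\,a'_{ik}a'^\top_{ik}-I\Big).$$

It estimates $\Gamma_\ell(V)$, the average of $\bar x_k\bar x_k^\top$ over $\mathcal R_\ell(V)$, and it satisfies $N_\ell(V)\succeq-I/h$. The center replaces by zero any reported tail matrix that violates this inequality, and any malformed message, such as a nonsymmetric $M_k$.

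**Algorithm 1 (Filter-AltGDmin).**

*Initialization.*

1. The nodes send the matrices $M_k$.
2. If $e^{\gamma r/2}\le\sqrt L$, take the *tail route*. Put $V_0=\{0\}$ and $J=\lceil r/\theta\rceil$. For $0\le j<J$, collect the tail matrices and set
$$V_{j+1}=V_j+\mathrm{Filter}_\theta\{M_kP_{V_j}M_k\}_{k\in[q]}+\mathrm{Filter}_\theta\{N_\ell(V_j)\}_{\ell\in[L]}.$$
Put $V=V_J$.
3. Otherwise take the *square route*. By semidefinite programming, find $w\in[0,1]^L$ with $\sum_\ell w_\ell\ge(1-\tau)L$ and $\Pi\succeq0$ with $\operatorname{tr}\Pi\le1$ such that, for all symmetric $Z$,
$$\frac1L\sum_\ell w_\ell\operatorname{tr}(Z\bar M_\ell Z\bar M_\ell)\le\operatorname{tr}(Z\Pi Z)+\theta\big(\|Z\|_F^2+(\operatorname{tr}Z)^2\big).\tag{2}$$
Let $V$ be the span of the top $\min\{n,\lceil1/\theta\rceil\}$ eigenvectors of $\Pi$.
4. Let $\hat P_\ell$ project onto the top $r$ eigenvectors of $P_V\bar M_\ell P_V$. Let $U_0$ be an orthonormal basis for the range of $\mathrm{Vote}\{\hat P_\ell\}$.

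*Iterations.* For $0\le t<T=\lceil\log_2(n/\epsilon)\rceil$, broadcast $U=U_t$ and run lines 5–7.

5. For each column, its node minimizes $\sum_i|z_{ik}^2-a_{ik}^\top UZU^\top a_{ik}|$ over symmetric $Z\in\mathbb R^{r\times r}$. It chooses $b_k$ so that $b_kb_k^\top$ is nearest to the minimizer in Frobenius norm.
6. The node forms $\mathrm{res}_k=\operatorname{sign}(A_kUb_k)\odot z_k-A_kUb_k$, with $\operatorname{sign}(0)=1$. It resets $b_k$ and $\mathrm{res}_k$ to zero if $\|b_k\|>2$ or $\|\mathrm{res}_k\|>C_2\delta_t\sqrt m$, for a numerical constant $C_2$. With $g_k=P_U^\perp A_k^\top\mathrm{res}_k/m$, it sends
$$\Delta_\ell=\Big(\sum_{k\in\mathcal S_\ell}g_kb_k^\top\Big)\Big(\sum_{k\in\mathcal S_\ell}b_kb_k^\top\Big)^\dagger .$$
7. The center computes $F=\mathrm{Filter}_{\theta_1}\{\Delta_\ell\Delta_\ell^\top/(4\delta_t^2)\}$ and $\hat\Delta=\mathrm{Vote}\{P_F\Delta_\ell\}$. It orthonormalizes $U+\hat\Delta$ to get $U_{t+1}$.

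*Output.* Each node runs line 5 with $U_T$ and returns $\hat x_k=\nu_kU_Tb_k$.

An iteration costs $nr$ scalars per node. The initialization exchanges $n\times n$ matrices, and we claim neither communication efficiency nor privacy for it.

**Guarantee for Filter-AltGDmin.**

**Theorem 2.3.** *There is a numerical constant $C_1$ for which the following holds in the setting above, under Assumptions 1 and 2. Suppose that*

$$m\ge\Lambda^{C_1}\log(nq),\qquad s\ge\Lambda^{C_1}\log(nq)\,\frac nL\,\min\{\sqrt L,\ e^{\gamma r/2}\}.$$

*Then, with probability at least $1-n^{-10}$, simultaneously for all attacks and all $\epsilon\in(0,1)$, Algorithm 1 achieves*

$$\mathrm{SD}(U_T)\le\epsilon,\qquad\min_\pm\|\hat x_k\pm x_k^*\|\le\epsilon\|x_k^*\|\quad\text{for every honest column }k.$$

*Its running time is polynomial in $n,q,m$ and $\log(1/\epsilon)$. If lines 2–3 are replaced by the exhaustive search of Section 3.2, the same recovery guarantee holds with the minimum replaced by $1$.*

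## 3. Proof Outline for Theorem 2.3

Fix a set $\mathcal H$ of exactly $(1-\tau)L$ honest nodes. Sums over $k$ with no stated range run over their columns. The attackers know all samples and can correlate the iterates with them. We therefore use only events that hold uniformly over the iterates.

**Claim 3.1.** *On the events of Lemmas 3.2 and 3.3, for every attack:*

1. *$\dim V\le\theta^{-4}$ and $\mathrm{SD}(V)\le\delta^2$;*
2. *$\mathrm{SD}(U_t)\le\delta_t$ for all $t\ge0$.*

### 3.1. Proving Claim 3.1

The following statements are proved in Appendices A–D.

**Lemma 3.2 (Concentration).** *Suppose $m\ge\Lambda^{C_1}\log(nq)$ and $mq\ge\Lambda^{C_1}n$. With probability at least $1-n^{-10}/2$, the following hold for all unit $v,v'$.*

*(a) $\sum_k|v^\top(M_k-\bar x_k\bar x_k^\top)v'|\le2\eta q$ and $\sum_k|v^\top(A_k^\top A_k/m-I)v'|\le\eta q$.*

*(b) At most $\sqrt\delta\,mq$ honest pairs $(i,k)$ have $z_{ik}\le\sqrt\delta$. Every set $\mathcal I$ of at most $\delta^{1/3}mq$ honest pairs has $\sum_{\mathcal I}(a_{ik}^\top v)^2\le\delta^{1/4}mq$.*

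*(c) Every honest column has $|\,\|x_k\|-1|\le\eta$, $\|A_k\|^2\le16nm$, and $\frac1m\sum_i|a_{ik}^\top U^*ZU^{*\top}a_{ik}|\ge c\|Z\|_F$ for all symmetric $Z$.*

The nuclear norm is at most the sum of the absolute entries. Applying (a) to all pairs from an orthonormal basis of $V$ gives

$$\sum_k\|P_V(M_k-\bar x_k\bar x_k^\top)P_V\|_*\le\theta q\qquad\text{whenever }\dim V\le\theta^{-4}.\tag{3}$$

**Lemma 3.3 (The two routes).** *Assume the hypotheses of Theorem 2.3, and condition on a first block with $|\,\|x_k\|-1|\le\eta$ for all honest $k$. The statement for the route taken holds with probability at least $1-n^{-10}/2$.*

*(a) Tail route: for all $V$ with $\dim V\le\theta^{-4}$ and all unit $v$,*
$$\sum_{\ell\in\mathcal H}|v^\top(N_\ell(V)-\Gamma_\ell(V))v|\le\theta^2L/2.$$

*(b) Square route: the program in line 3 is feasible.*

**Lemma 3.4 (Filter).** *Suppose $\mathcal G\subseteq[p]$ satisfies $\sum_{i\in\mathcal G}(\operatorname{tr}PN_i)_+\le\theta^2Kp$ for every rank-$K$ projector $P$. Then $\mathrm{Filter}_\theta$ stops after at most $p$ updates. Its final weights satisfy $\sum_{i\in\mathcal G}(1-w_i)\le\theta p$, and $\sum_{i=1}^pw_iv^\top N_iv\le\theta p$ for every unit $v$ orthogonal to its output.*

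**Lemma 3.5 (Capturing a span).** *Let $Y_1,\dots,Y_p\in\mathbb R^{n\times d}$. For $i\in\mathcal G$, let $Y_i=Y_i^*+\Xi_i$, where $\|Y_i^*\|_F\le1$ and the columns of all $Y_i^*$ lie in one subspace of dimension at most $r$. Suppose that $\sum_{i\in\mathcal G}|v^\top\Xi_ie_j|\le\theta^2p/d$ for all unit $v$ and all $j\le d$. Then $F=\mathrm{Filter}_\theta\{Y_iY_i^\top\}$ satisfies*
$$\sum_{i\in\mathcal G}\|P_F^\perp Y_i^*\|_F^2\le5r\theta p.$$

Lemmas 3.4 and 3.5 hold for every tolerance at most $1/7$, and so also for $\theta_1$.

**Fact 3.6 (Vote).** *If $|\mathcal G|\ge(\frac12+\frac\beta4)L$ and $\sum_{\ell\in\mathcal G}\|Z_\ell-Z^*\|_F\le\rho L$ with $\rho>0$, then $\|\mathrm{Vote}\{Z_\ell\}-Z^*\|_F\le12\rho/\beta$.*

**Lemma 3.7 (Minimization step).** *Assume the event of Lemma 3.2. Let $\mathrm{SD}(U)\le\delta_t$ and $W=\operatorname{span}(U,U^*)$. If an honest column has $\|A_kP_W\|^2\le\rho m$ with $1\le\rho\le c/\delta_t$, then line 5 gives $\min_\pm\|b_k\pm U^\top x_k\|\le C\rho\delta_t$.*

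**Lemma 3.8 (One iteration).** *On the event of Lemma 3.2, $\mathrm{SD}(U_t)\le\delta_t$ implies $\mathrm{SD}(U_{t+1})\le\delta_t/2$.*

Part 1 of the claim is proved in Section 3.2. Given it, $\|P_V\Gamma_\ell P_V-\Gamma_\ell\|_F\le2\delta^2$. With (3), this yields
$$\sum_{\ell\in\mathcal H}\|P_V\bar M_\ell P_V-\Gamma_\ell\|_F\le3\delta^2L.$$
The matrix $\Gamma_\ell$ has rank $r$ and eigengap at least $\lambda$. The Davis–Kahan bound of Yu et al. (2015) gives $\|\hat P_\ell-P^*\|_F\le3\|P_V\bar M_\ell P_V-\Gamma_\ell\|_F/\lambda$. By Fact 3.6, $\mathrm{SD}(U_0)\le108\delta^2/(\beta\lambda)\le\delta$. Part 2 now follows from Lemma 3.8 by induction.

Finally, $\delta_T\le\delta\epsilon/n$, so Lemma 3.7 applies to every honest column with $\rho=16n$. It gives $\min_\pm\|U_Tb_k\pm x_k\|\le C\delta\epsilon\le\epsilon\|x_k\|$. Multiplying by $\nu_k$ proves the theorem. ∎

### 3.2. Proof of the Initialization Claim

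**Tail route.** Each $V_j$ has dimension at most $2JK\le\theta^{-4}$. Write $d_k(V)=\|P_V^\perp\bar x_k\|^2$.

The quantity $\operatorname{tr}(P_{V_j}P^*)$ is nondecreasing and lies in $[0,r]$. Hence it increases by at most $\theta$ at some step $j<J$. Fix this step and put $d_k=d_k(V_j)$. Let $V'$ and $V''$ be the outputs of its two filters. Both are contained in $V_{j+1}$. Since $P_{V_{j+1}}-P_{V_j}\succeq0$ and $\bar x_k\bar x_k^\top\preceq P^*$,

$$\min\{d_k(V'),d_k(V'')\}\ge d_k(V_{j+1})\ge d_k-\theta.\tag{4}$$

*Most columns are nearly inside $V_j$ or nearly orthogonal to it.* Let $Q$ be an orthonormal basis of $V_j$. Apply Lemma 3.5 with $Y_k=M_kQ$ and $Y_k^*=\bar x_k\bar x_k^\top Q$. Its hypothesis follows from Lemma 3.2(a). The conclusion, which is trivial if $V_j=\{0\}$, is
$$\sum_k(1-d_k)\,d_k(V')\le5r\theta q.$$
By (4), $\sum_kd_k(1-d_k)\le6r\theta q$.

Put $\hat d_k=1-\operatorname{tr}(P_{V_j}M_k)$ and

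$$E_\ell=\frac1{\tilde q}\sum_{k\in\mathcal S_\ell}\big(\min\{d_k,1-d_k\}+|\hat d_k-d_k|\big).$$

The preceding bound and (3) give $\sum_{\ell\in\mathcal H}E_\ell\le13r\theta L$.

*If $V_j$ misses part of $U^*$, the selected columns are nearly orthogonal to it.* Suppose that $\mathrm{SD}(V_j)>\delta^2$. By Assumption 2, the average of $d_k$ over each honest node is $\operatorname{tr}(P_{V_j}^\perp\Gamma_\ell)\ge\lambda\delta^4=2\zeta$. With $\mathcal R=\mathcal R_\ell(V_j)$, we show that

$$\frac1{|\mathcal R|}\sum_{k\in\mathcal R}d_k\ge1-2E_\ell/\zeta.\tag{5}$$

This is trivial if $E_\ell>\zeta$. Otherwise a fraction at least $2\zeta-E_\ell\ge\zeta$ of the node's columns have $d_k>1/2$. Choose a set $\mathcal R'$ of $|\mathcal R|$ such columns. Since $\mathcal R$ has the largest values of $\hat d_k$,

$$\sum_{\mathcal R}d_k\ge\sum_{\mathcal R}\hat d_k-\tilde qE_\ell\ge\sum_{\mathcal R'}\hat d_k-\tilde qE_\ell\ge|\mathcal R|-2\tilde qE_\ell ,$$

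which proves (5). Summing (5) and using (4), we obtain

$$\frac1L\sum_{\ell\in\mathcal H}\operatorname{tr}\big(P_{V''}^\perp\Gamma_\ell(V_j)\big)\ge1-\tau-27r\theta/\zeta.\tag{6}$$

*The attackers cannot hide this much energy.* By Lemma 3.3(a), every rank-$K$ projector has
$$\sum_{\ell\in\mathcal H}(\operatorname{tr}PN_\ell(V_j))_+\le L+K\theta^2L/2\le\theta^2KL.$$
So Lemma 3.4 applies with $\mathcal G=\mathcal H$. Each of the other $\tau L$ matrices is at least $-I/h\succeq-I/u_0^2$. For a unit $v\perp V''$ it follows that

$$\sum_{\ell\in\mathcal H}v^\top\Gamma_\ell(V_j)v\le\sum_{\ell\in\mathcal H}w_\ell\,v^\top N_\ell(V_j)v+2\theta L\le(\tau/u_0^2+3\theta)L.$$

Sum this over an orthonormal basis of the range of $P_{V''}^\perp U^*$, which has at most $r$ elements. The left side of (6) is then at most

$$r\tau/u_0^2+3r\theta=(1-\tau)(1-u_0^{-2})+3r\theta.$$

Comparison with (6) gives $1/(4r)\le(1-\tau)/u_0^2\le30r\theta/\zeta$, which is false for our parameters. Therefore $\mathrm{SD}(V)\le\mathrm{SD}(V_j)\le\delta^2$.

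**Square route.** The dimension bound is immediate. Take any feasible $(w,\Pi)$ and a unit $v\perp V$. Then $v^\top\Pi v\le\theta$, and (2) with $Z=vv^\top$ gives
$$\frac1L\sum_\ell w_\ell(v^\top\bar M_\ell v)^2\le3\theta.$$
Every term is nonnegative, so we may drop those outside $\mathcal H$. Also $\sum_{\mathcal H}w_\ell\ge\beta L$. Assumption 2, Lemma 3.2(a) and Cauchy–Schwarz now give

$$\beta\lambda\|U^{*\top}v\|^2\le\frac1L\sum_{\ell\in\mathcal H}w_\ell\,v^\top\Gamma_\ell v\le\sqrt{3\theta}+2\eta\le2\sqrt\theta.$$

Thus $\mathrm{SD}(V)^2\le2r\sqrt\theta/(\beta\lambda)\le\delta^4$.

**Exhaustive search.** Search a $\delta^3$-net of the rank-$r$ projectors for a $P_V$ such that more than $L/2$ nodes have $\operatorname{tr}(P_V\bar M_\ell)\ge1-\zeta$. For every candidate, (3) and Markov's inequality show that more than $L/2$ nodes are honest and have $|\operatorname{tr}P_V(\bar M_\ell-\Gamma_\ell)|\le2\theta/\beta$. Moreover,
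$$1-\mathrm{SD}(V)^2\le\operatorname{tr}(P_V\Gamma_\ell)\le1-\lambda\,\mathrm{SD}(V)^2.$$
Hence the net point nearest to $P^*$ passes. For any candidate that passes, the two majorities share a node, so $\lambda\,\mathrm{SD}(V)^2\le\zeta+2\theta/\beta\le\lambda\delta^4$. This argument uses only Lemma 3.2. ∎

**Remark 3.9 (LRCS).** If signs are observed, apply Lemma 3.5 to $Y_k=A_k^\top A_kx_k/(2m)$ and $Y_k^*=x_k/2$. Its hypothesis follows from Lemma 3.2(a) after expanding $x_k$ in the basis $U^*$. One filter then gives $\mathrm{SD}(F)^2\le Cr\theta/\lambda\le\delta^4$. So for LRCS, Theorem 2.3 holds in polynomial time with the minimum replaced by $1$.

## 4. A Low-Degree Lower Bound

We define two laws for the data sets of $L+1$ nodes, with $\tilde q\ge r$ and any $m\ge1$. The extra node is used to check a proposed solution.

Under the **null law** $\mathbb Q$, all sensing vectors are standard Gaussian, all magnitudes are distributed as $|g|$, and everything is independent.

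Under the **planted law** $\mathbb P$, $U^*$ is uniformly random, and each node is independently Byzantine with probability $\tau$.

- An honest node draws a uniform shift $j_\ell\in\mathbb Z_r$ and has genuine measurements of $x_k^*=U^*b_k^*$, where $b_k^*=e_{(k+j_\ell)\bmod r}$ and coordinates are indexed by $\mathbb Z_r$.
- A Byzantine node forges its samples independently. It draws $z\sim|g|$ and then $a\sim\mathcal N(0,I+\sigma(z)P^*)$, where
$$\sigma(z)=-\min\Big\{1,\frac{z^2-1}{\gamma r}\Big\}\ \text{ if }\gamma r\ge1,\qquad\sigma(z)=0\ \text{ otherwise}.$$

Assumption 2 holds with $\lambda=1/(2r)$. If $r$ divides $\tilde q$, then $\mu=\tilde\kappa=1$. The nodes differ through their shifts, so this instance is outside the small-heterogeneity class of Singh et al.

Define

$$\mathrm{Adv}_D=\sup_f\frac{\mathbb E_{\mathbb P}f-\mathbb E_{\mathbb Q}f}{\sqrt{\operatorname{Var}_{\mathbb Q}f}}.$$

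Here $f$ ranges over nonconstant polynomials of degree at most $D$ in the sensing vectors, with coefficients that are arbitrary square-integrable functions of all the magnitudes.

**Theorem 4.1.** *Let $\tau<1/2$, $D\ge1$ and $\epsilon\in(0,1]$. If*

$$s\le\frac{c\,\epsilon}{r(r+D)}\cdot\frac nL\,\min\{\sqrt L,\ e^{\gamma r/2}\},$$

*then $\mathrm{Adv}_D^2\le\epsilon$.*

Recovery is at least as hard as this testing problem.

**Proposition 4.2.** *Let $s\ge6400r$. Suppose a polynomial-time protocol returns an orthonormal $\hat U\in\mathbb R^{n\times r}$ with $\mathrm{SD}(\hat U)\le1/2$, with probability at least $2/3$, whenever Assumptions 1 and 2 hold with $\lambda=1/(2r)$. Then a polynomial-time test accepts with probability at least $0.16$ under $\mathbb P$ and at most $0.01$ under $\mathbb Q$.*

Both statements are proved in Appendix E.

To compare the bounds, fix $\tau\in(0,1/2)$ and let $L=n^a$ and $r=b\log n$, with $0<a\le1$ and $b>0$. Take $\lambda=1/(2r)$, $q$ polynomial in $n$, and $D=n^{o(1)}$. The thresholds for $s$ in Theorems 2.3 and 4.1 are then both

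$$n^{\,1-a+\frac12\min\{a,\ \gamma b\}+o(1)},$$

while exhaustive search needs $n^{1-a+o(1)}$.

Theorem 4.1 is unconditional. Extending it to all efficient algorithms would rest on the low-degree heuristic, which has exceptions. For example, lattice reduction solves noiseless phase retrieval from $n+1$ clean samples of one vector (Song et al., 2021). We know of no way to assemble such a sample efficiently under $\mathbb P$, but we do not rule one out.

## A. Proof of Lemma 3.2

We use the standard bound that an $N\times n$ Gaussian matrix has norm at most $\sqrt N+\sqrt n+x$, except with probability $e^{-x^2/2}$.

**(c)** Chi-square concentration gives $|\,\|x_k\|-1|\le\eta$, except with probability $2e^{-c\eta^2m}$ per column. Condition on this event. The Gaussian norm bound with $x=\sqrt m$ controls $\|A_k\|$.

Let $g\sim\mathcal N(0,I_r)$ and $\|Z\|_F=1$. Then $\mathbb E(g^\top Zg)^2\ge2$, so Gaussian hypercontractivity gives $\mathbb E|g^\top Zg|\ge c$. The sub-exponential norm of $g^\top Zg$ is at most $C\sqrt r$. By Bernstein's inequality, the empirical mean of $|g^\top Zg|$ is at least $c/2$, except with probability $2e^{-cm/r}$. This mean is Lipschitz in $Z$ with constant $\frac1m\sum_i\|U^{*\top}a_{ik}\|^2$, which is at most $2r$ except with probability $e^{-cm}$. A union bound over a net of size $(Cr)^{r^2}$ and over the columns proves (c).

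**(a)** The function $u\phi(u)$ has its maximum at $u=1$. Hence (1) gives
$$\mathbb EM_k=\alpha_k\bar x_k\bar x_k^\top,\qquad1-\eta\le\alpha_k\le1.$$
Fix $v,v'$ and one sign for each column. Then $m\sum_k\pm v^\top(M_k-\mathbb EM_k)v'$ is a sum of at most $mq$ independent centered variables of sub-exponential norm at most $C$. Its absolute value exceeds $\eta mq/2$ with probability at most $2e^{-c\eta^2mq}$.

Take a union bound over at most $2^q$ sign choices and $9^{2n}$ pairs from a $1/4$-net. Passing from the net to the sphere costs a factor of two, and the bias adds at most $\eta q$. The argument for $A_k^\top A_k/m-I$ is the same, with no bias.

**(b)** Since $\Pr(z_{ik}\le\sqrt\delta)\le0.9\sqrt\delta$, Chernoff's bound gives the first statement. There are at most $\exp(C\delta^{1/3}\log(1/\delta)mq)$ sets $\mathcal I$. Apply the Gaussian norm bound to each with $x=\delta^{1/8}\sqrt{mq}/2$.

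For $C_1$ large, the failure probabilities sum to at most $n^{-10}/2$. ∎

## B. Proof of Lemma 3.3

**(a)** Condition also on the second block, and put $d=\lfloor\theta^{-4}\rfloor$. Write $P_V=QQ^\top$ with $Q\in\mathbb R^{n\times d}$, padding with zero columns. The selection $(\mathcal R_\ell(V))_{\ell\in\mathcal H}$ is determined by the signs of at most $q^2$ quadratics $\operatorname{tr}(Q^\top(M_k-M_{k'})Q)$. Any $N$ real quadratics in $p$ variables have at most $(CN)^p$ sign patterns, zeros included (Warren, 1968; Pollack & Roy, 1993). So there are at most $(Cq^2)^{nd}$ selections, and their list is independent of the third block.

Fix a selection. Replacing $u_0$ by $u_0/\|x_k\|$ changes $\psi(u_0)$ and $u_0\phi(u_0)$ by factors $1+O(r\eta)$. Thus (1) gives $\|\mathbb EN_\ell-\Gamma_\ell(V)\|\le Cr\eta\le\theta^2/4$.

Fix also a unit $v$ and one sign for each node. Let $X=\mathbf 1\{z'_{ik}>u_0\}(v^\top a'_{ik})^2$. Given $|g|>u$, the excess $|g|-u$ is stochastically dominated by an unconditioned $|g|$. Hence
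$$\mathbb EX^j\le2\psi(u_0)\,j!\,(Cu_0^2)^j\qquad(j\ge1).$$
The selected columns supply $N_0\ge\zeta sL/2$ independent variables of this form. By Bernstein's inequality, their signed centered sum has absolute value at most $\theta^2N_0\psi(u_0)/8$, except with probability

$$2\exp\big(-c\theta^4N_0\psi(u_0)/u_0^4\big)\le2\exp\big(-c\theta^4\zeta r^{-3}\,sL\,e^{-\gamma r/2}\big).$$

Here we used $\psi(u_0)\ge ce^{-u_0^2/2}/u_0$ and $1\le u_0^2\le2r$. Outside this exceptional event, $|\sum_{\mathcal H}\pm v^\top(N_\ell-\mathbb EN_\ell)v|\le\theta^2L/8$.

On the tail route, $sLe^{-\gamma r/2}\ge\Lambda^{C_1}n\log(nq)$. Since $L\le n$, this pays for a union bound over the selections, the signs and a $1/4$-net of vectors. The factor of two for the net and the bias together give $\theta^2L/2$.

**(b)** Write $\bar M_\ell=\tilde\Gamma_\ell+\Xi_\ell$, where $\tilde\Gamma_\ell=\mathbb E\bar M_\ell$ is positive semidefinite with trace at most one. Take $w=\mathbf 1_{\mathcal H}$ and $\Pi=\frac1L\sum_{\mathcal H}\tilde\Gamma_\ell^2$. Then $\operatorname{tr}\Pi\le1$. Since $\operatorname{tr}(B^2)\le\|B\|_F^2$ for every square $B$,

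$$\frac1L\sum_{\mathcal H}\operatorname{tr}(Z\tilde\Gamma_\ell Z\tilde\Gamma_\ell)\le\operatorname{tr}(Z\Pi Z).\tag{7}$$

If $L\le\theta^{-3}\log n$, the sample condition gives $s\ge\eta^{-3}n$. The Bernstein and net argument of Appendix A, applied to each node, gives $\|\Xi_\ell\|\le\eta$ for all $\ell\in\mathcal H$ with the required probability. Then (2) follows from (7). We may therefore assume $L>\theta^{-3}\log n$. With $R=1+n/s$, the sample condition gives

$$R\sqrt{\log n/L}\le2\theta^{3/2}.\tag{8}$$

Give the symmetric matrices the Hilbert norm $\|Z\|_\circ^2=\|Z\|_F^2+(\operatorname{tr}Z)^2$. Let $\mathcal X_\ell$ be the self-adjoint operator on this space with bilinear form $\operatorname{tr}(Z'\bar M_\ell Z\bar M_\ell)$. Then $\|\mathcal X_\ell Z\|_\circ\le\|\bar M_\ell Z\bar M_\ell\|_F$, and in particular $\|\mathcal X_\ell\|\le\|\bar M_\ell\|^2$.

Drop the index $\ell$. Write $\Xi=\frac1s\sum_{i=1}^sW_i$, where $W_i=Y_i-\mathbb EY_i$ and $Y_i=c_0^{-1}\mathbf 1\{z_i>1\}(a_ia_i^\top-I)$.

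*Mean.* Because $\mathbb EY_i\succeq0$,

$$\mathbb E\operatorname{tr}(ZW_iZW_i)\le\mathbb E\operatorname{tr}(ZY_iZY_i)\le c_0^{-2}\big(\mathbb E(a^\top Za)^2+\|Z\|_F^2\big)\le C\|Z\|_\circ^2.$$

Therefore

$$\mathbb E\operatorname{tr}(Z\bar MZ\bar M)\le\operatorname{tr}(Z\tilde\Gamma Z\tilde\Gamma)+C\|Z\|_\circ^2/s.\tag{9}$$

*Second moment.* We have $\mathbb EW_i^2\preceq\mathbb EY_i^2\preceq CnI$. This gives $\mathbb E\|Z\Xi\|_F^2\le C(n/s)\|Z\|_F^2$, and $\mathbb E\|W_iZW_j\|_F^2\le Cn^2\|Z\|_F^2$ for $i\ne j$.

For $i=j$, note that $W_i$ is a bounded multiple of $a_ia_i^\top$ plus a matrix of bounded norm. Hence
$$\|W_iZW_i\|_F\le C(1+\|a_i\|^2)\big(|a_i^\top Za_i|+\|Z\|_F\big).$$
Cauchy–Schwarz and hypercontractivity give $\mathbb E\|W_iZW_i\|_F^2\le Cn^2\|Z\|_\circ^2$.

In the expansion of $\mathbb E\|\Xi Z\Xi\|_F^2$, the term $\mathbb E\langle W_iZW_j,W_{i'}ZW_{j'}\rangle$ vanishes if some index occurs only once. At most $3s^2$ terms remain, and each is at most $Cn^2\|Z\|_\circ^2$ by Cauchy–Schwarz. So $\mathbb E\|\Xi Z\Xi\|_F^2\le C(n/s)^2\|Z\|_\circ^2$. Combining this with
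$$\|\bar MZ\bar M\|_F\le\|Z\|_F+2\|Z\Xi\|_F+\|\Xi Z\Xi\|_F$$
gives $\|\mathbb E\mathcal X^2\|\le CR^2$.

*Deviation.* The Gaussian norm bound gives $\|\bar M\|\le CR$ except with probability $e^{-s/2}$, and $\mathbb E\|\bar M\|^4\le CR^4$. Set $\mathcal X_\ell$ to zero on this exceptional event. This does not increase its second moment, and it changes its mean by at most $CR^2e^{-s/4}\le\eta$.

We use the matrix Bernstein inequality (Tropp, 2012). For independent centered self-adjoint operators in dimension $p$, with norms at most $B$ and total variance of norm at most $v$, it states that their sum has norm at least $x$ with probability at most $2p\exp(-x^2/(2v+2Bx/3))$. Here $p\le n^2$, $B\le CR^2$ and $v\le CLR^2$. So, with the required probability, (8) gives

$$\frac1L\Big\|\sum_{\mathcal H}(\mathcal X_\ell-\mathbb E\mathcal X_\ell)\Big\|\le CR\sqrt{\frac{\log n}L}+\frac{CR^2\log n}L+\eta\le\frac\theta2 .$$

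Together with (7), (9) and $C/s\le\theta/2$, this proves (2). ∎

## C. Proofs of Lemmas 3.4 and 3.5 and Fact 3.6

**Lemma 3.4.** If $K\ge n$, take $w_i=1$. Otherwise each update sets a positive weight to zero, so there are at most $p$ updates. In each update,
$$\sum_{\mathcal G}w_i\sigma_i\le\theta^2p<\theta\sum_iw_i\sigma_i.$$
Thus at most a fraction $\theta$ of the removed weight comes from $\mathcal G$, and the total removed weight is at most $p$. At termination, the $(K+1)$-th eigenvalue of $\sum_iw_iN_i$ is at most the average of the top $K$. That average is at most $\sum_iw_i\sigma_i\le\theta p$. ∎

**Lemma 3.5.** We use Pietsch factorization (see Tropp, 2009). Every real matrix $B$ equals $TD$, where $D$ is nonnegative diagonal, $\operatorname{tr}D^2=1$, and $\|T\|\le\sqrt{\pi/2}\,\max_{\|v\|=1}\|B^\top v\|_1$.

For each $j$, apply this to the matrix with columns $\Xi_ie_j$, $i\in\mathcal G$. Discard the at most $\theta p/d$ indices with $D_{ii}^2>d/(\theta p)$. The remaining submatrix has squared norm at most $(\pi/2)\theta^3p/d$. The set $\mathcal G'$ of indices that survive for every $j$ satisfies

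$$|\mathcal G\setminus\mathcal G'|\le\theta p,\qquad\sum_{\mathcal G'}\Xi_i\Xi_i^\top\preceq\frac\pi2\theta^3p\,I\preceq\frac{\theta^2p}4I.$$

For a rank-$K$ projector, $\sum_{\mathcal G'}\|PY_i\|_F^2\le2p+K\theta^2p/2\le\theta^2Kp$. So Lemma 3.4 applies to $\mathcal G'$. All inputs are positive semidefinite, and hence every unit $v\perp F$ has
$$\sum_{\mathcal G'}w_i\|v^\top Y_i^*\|^2\le2\theta p+\theta^2p/2\le3\theta p.$$
Sum over an orthonormal basis of the projection of the common subspace onto $F^\perp$. This gives $\sum_{\mathcal G'}w_i\|P_F^\perp Y_i^*\|_F^2\le3r\theta p$. Restoring the removed weights and the discarded indices adds at most $2\theta p$. ∎

**Fact 3.6.** Fewer than $\beta L/4$ members of $\mathcal G$ are farther than $\rho'=4\rho/\beta$ from $Z^*$. So more than $L/2$ inputs are within $\rho'$ of $Z^*$. The ball chosen by Vote therefore has radius at most $2\rho'$, and it contains one of these inputs. ∎

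## D. Proofs of Lemmas 3.7 and 3.8

**Lemma 3.7.** For symmetric $Y$ with range in $W$, an eigendecomposition gives
$$\frac1m\sum_i|a_{ik}^\top Ya_{ik}|\le\rho\|Y\|_*.$$
Choose an orthogonal $O$ with $\|U-U^*O\|_F\le\sqrt2\delta_t$. Then $\|UZU^\top-U^*OZO^\top U^{*\top}\|_*\le3\delta_t\|Z\|_F$. As $\rho\delta_t$ is small, the last inequality of Lemma 3.2(c) holds for $U$ in place of $U^*$, with half the constant.

Let $b^\circ=U^\top x_k$. At $Z=b^\circ b^{\circ\top}$, the objective of line 5 is at most
$$m\rho\|x_kx_k^\top-P_Ux_kx_k^\top P_U\|_*\le3m\rho\delta_t.$$
By optimality and the triangle inequality, the minimizer is within $C\rho\delta_t$ of $b^\circ b^{\circ\top}$ in Frobenius norm. So is $b_kb_k^\top$, with twice the constant. Finally,
$$\|b_kb_k^\top-b^\circ b^{\circ\top}\|_F\ge\|b_k-b^\circ\|\,\|b_k+b^\circ\|/\sqrt2,$$
and the larger of the two factors is at least $\|b^\circ\|\ge1/2$. ∎

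**Lemma 3.8.** Let $U=U_t$, $W=\operatorname{span}(U,U^*)$ and $\Delta=P_U^\perp U^*(U^\top U^*)^{-1}$. Then $\|\Delta\|_F\le2\delta_t$, the matrix $U+\Delta$ spans $U^*$, and $P_U^\perp x_k=\Delta U^\top x_k$. We show that most honest nodes estimate this same $\Delta$, however much their columns differ.

*Regular columns.* Call $k$ regular if $\|A_kP_W\|^2\le2m$. Lemma 3.2(a), applied to pairs from a basis of $W$, shows that at most $4r^2\eta q$ columns are irregular.

The data do not depend on the sign of $x_k$. For regular $k$, Lemma 3.7 lets us choose this sign so that $\|b_k-U^\top x_k\|\le C\delta_t$. Then $f_k=x_k-Ub_k$ lies in $W$ and has norm at most $C\delta_t$. Also $\|\mathrm{res}_k\|\le\|A_kf_k\|\le C\delta_t\sqrt m$. With $C_2$ equal to this last constant, regular columns are not reset.

Write $\mathrm{res}_k=A_kf_k+\xi_k$. An entry $\xi_{ik}$ is nonzero only if its sign was estimated wrongly. In that case $z_{ik}\le|a_{ik}^\top f_k|$ and $|\xi_{ik}|=2z_{ik}$. Hence $\|\xi_k\|\le C\delta_t\sqrt m$. By Lemma 3.2(b), the number of wrong signs among the regular columns is at most
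$$\sqrt\delta\,mq+\delta^{-1}\sum_{k\text{ regular}}\|A_kf_k\|^2\le\delta^{1/3}mq.$$

Now decompose

$$g_k-\Delta b_k=P_U^\perp(A_k^\top A_k/m-I)f_k+P_U^\perp A_k^\top\xi_k/m+\Delta(U^\top x_k-b_k).$$

Take the inner product with a unit $v$ and sum the absolute values over regular $k$.

- The first term contributes at most $Cr\eta\delta_tq$, by Lemma 3.2(a) after expanding $f_k$ in a basis of $W$.
- The second contributes at most $m^{-1}(\delta^{1/4}mq)^{1/2}(C\delta_t^2mq)^{1/2}\le C\delta^{1/8}\delta_tq$, by Cauchy–Schwarz and Lemma 3.2(b).
- The third contributes at most $C\delta_t^2q$.

*Irregular columns.* The reset rule gives $|v^\top(g_k-\Delta b_k)|\le C\delta_t(1+\|A_kP_U^\perp v\|^2/m)$. By Lemma 3.2(a), these terms sum to at most $Cr^2\eta\delta_tq$. Altogether,

$$\sum_k|v^\top(g_k-\Delta b_k)|\le C\delta^{1/8}\delta_tq\qquad\text{for all unit }v.\tag{10}$$

*Aggregation.* Let $\mathcal G\subseteq\mathcal H$ be the nodes with at most $\lambda\tilde q/8$ irregular columns. At most $32r^2\eta L/\lambda\le\beta L/4$ nodes are excluded, so $|\mathcal G|\ge(\frac12+\frac\beta4)L$. For $\ell\in\mathcal G$,

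$$S_\ell:=\frac1{\tilde q}\sum_{k\in\mathcal S_\ell}b_kb_k^\top\succeq U^\top\Gamma_\ell U-(\lambda/8+C\delta)I\succeq\frac\lambda2I.$$

Therefore $\Delta_\ell-\Delta=\frac1{\tilde q}\sum_{k\in\mathcal S_\ell}(g_k-\Delta b_k)(S_\ell^{-1}b_k)^\top$, with $\|S_\ell^{-1}b_k\|\le4/\lambda$. By (10), for every unit $v$ and $j\le r$,

$$\sum_{\ell\in\mathcal G}|v^\top(\Delta_\ell-\Delta)e_j|\le C\delta^{1/8}\delta_tL/\lambda\le\theta_1^5\delta_tL.\tag{11}$$

Apply Lemma 3.5 with tolerance $\theta_1$, $Y_\ell=\Delta_\ell/(2\delta_t)$ and $Y_\ell^*=\Delta/(2\delta_t)$. It gives $\|P_F^\perp\Delta\|_F\le\sqrt{40r\theta_1}\,\delta_t\le\delta_t/8$.

Since $\dim F\le5/\theta_1^2$, (11) also gives $\sum_{\mathcal G}\|P_F(\Delta_\ell-\Delta)\|_F\le\theta_1\delta_tL$. By Fact 3.6, $\|\hat\Delta-P_F\Delta\|_F\le\delta_t/8$. Hence $\|\hat\Delta-\Delta\|_F\le\delta_t/4$.

Finally, $U^\top\Delta=0$ implies $\sigma_{\min}(U+\Delta)\ge1$, so $\sigma_{\min}(U+\hat\Delta)\ge1/2$. Thus
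$$\mathrm{SD}(U_{t+1})=\|(I-P^*)U_{t+1}\|_F\le2\|(I-P^*)(\hat\Delta-\Delta)\|_F\le\delta_t/2.\qquad∎$$

## E. Proofs of Theorem 4.1 and Proposition 4.2

**Theorem 4.1.** Let $H_\alpha$ be the orthonormal Hermite polynomials. For a random vector $y$, define

$$\Phi_y(w)=\mathbb E\,e^{\langle w,y\rangle-\|w\|^2/2},\qquad T_d(y)=\nabla^d\Phi_y(0)/\sqrt{d!}.$$

The Hermite generating function gives $\|T_d(y)\|_F^2=\sum_{|\alpha|=d}(\mathbb EH_\alpha(y))^2$.

Let $A$ collect all sensing vectors and $z$ all magnitudes. The law of $z$ is the same under $\mathbb P$ and $\mathbb Q$. Under $\mathbb P$, it is independent of $U^*$, the Byzantine set and the shifts. Expanding $f$ in the $H_\alpha(A)$ and applying Cauchy–Schwarz gives

$$1+\mathrm{Adv}_D^2\le\mathbb E_z\sum_{d\le D}\|T_d(A\mid z)\|_F^2,$$

where the conditional law is taken under $\mathbb P$.

*Removing $U^*$.* Each sensing vector has the form $a=U^*y+(I-P^*)g$, with an independent standard Gaussian $g\in\mathbb R^n$. For an honest sample of magnitude $z$, $y=\pm zb_k^*+(I-b_k^*b_k^{*\top})g'$, with a uniform sign and a standard Gaussian $g'\in\mathbb R^r$. For a forged sample, $y\sim\mathcal N(0,(1+\sigma(z))I_r)$.

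Let $Y$ collect all these $y$. Its conditional law given $z$ does not depend on $U^*$. The formula for $\Phi$ gives
$$T_d(A\mid z,U^*)=(I\otimes U^*)^{\otimes d}\,T_d(Y\mid z).$$
For two independent copies $U,U'$ of $U^*$, it follows that

$$\|T_d(A\mid z)\|_F^2\le\mathbb E\|U^\top U'\|^d\cdot\|T_d(Y\mid z)\|_F^2.$$

For fixed unit $v,v'\in\mathbb R^r$, $\langle Uv,U'v'\rangle$ has sub-Gaussian norm at most $C/\sqrt n$. A net of $9^{2r}$ pairs then gives $\mathbb E\|U^\top U'\|^d\le\rho^d$ for all $d\le D$, where $\rho^2=C(r+D)/n$.

Insert this bound and extend the sum to all $d$. The nodes' contributions to $(Y,z)$ are independent and identically distributed, so

$$1+\mathrm{Adv}_D^2\le\Psi^{L+1},\qquad\Psi=\mathbb E_z\sum_\alpha\rho^{|\alpha|}\big(\mathbb E[H_\alpha(Y)\mid z]\big)^2,\tag{12}$$

where in $\Psi$ the pair $(Y,z)$ belongs to one node.

*One node.* Let $\omega$ record the node's status and shift. Given $\omega$ and $z$, its $s$ vectors $y_i$ are independent, and the law of $y_i$ depends on $z$ only through $z_i$. Write $T_d^{i,\omega}=T_d(y_i\mid\omega,z_i)$. This tensor vanishes for odd $d$, by symmetry. With $\omega'$ an independent copy of $\omega$,

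$$\Psi=\mathbb E_{\omega,\omega'}\prod_{i=1}^s(1+\chi_i),\qquad\chi_i=\sum_{j\ge1}\rho^{2j}\,\mathbb E_{z_i}\big\langle T_{2j}^{i,\omega},T_{2j}^{i,\omega'}\big\rangle.$$

The bounds that follow also give the absolute convergence needed for this identity.

For an honest node, $T_{2j}^{i,\omega}=H_{2j}(z_i)(b_k^*)^{\otimes2j}$, whose mean squared norm is $1$. For a Byzantine node, $\Phi(w)=e^{\sigma\|w\|^2/2}$ with $|\sigma|\le1$. Then $\sum_dx^d\|T_d\|_F^2=(1-x^2\sigma^2)^{-r/2}$, so $\|T_{2j}\|_F^2\le r^j$.

Put $\varrho=r\rho^2$. The hypothesis on $s$ implies $2s\varrho\le1$. By Cauchy–Schwarz,

$$|\chi_i|\le2\varrho,\qquad\mathbb E_{\omega,\omega'}\chi_i\le\rho^2\,\mathbb E_z\|\mathbb E_\omega T_2^{i,\omega}\|_F^2+2\varrho^2.\tag{13}$$

*Cancellation.* The random shift gives $\mathbb E\,b_k^*b_k^{*\top}=I_r/r$. Hence

$$\sqrt2\,\mathbb E_\omega T_2^{i,\omega}=\Big((1-\tau)\frac{z^2-1}r+\tau\sigma(z)\Big)I_r.$$

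If $\gamma r\ge1$, this equals $\frac{1-\tau}r(z^2-u_0^2)_+I_r$. So the attack cancels the second moment exactly up to the threshold $u_0$ used in Algorithm 1. Since $\psi(u)\le e^{-u^2/2}$,
$$\mathbb E(z^2-u_0^2)_+^2\le\int_0^\infty2x\,e^{-(u_0^2+x)/2}\,dx=8e^{-u_0^2/2}.$$
If $\gamma r<1$, we use $\mathbb E(z^2-1)^2=2$ instead. In both cases,

$$\mathbb E_z\|\mathbb E_\omega T_2^{i,\omega}\|_F^2\le4e^{-\gamma r/2}.\tag{14}$$

*Conclusion.* We have $1+\chi_i\ge0$ and $|\sum_i\chi_i|\le2s\varrho\le1$. Therefore
$$\prod_i(1+\chi_i)\le e^{\sum_i\chi_i}\le1+\sum_i\chi_i+4s^2\varrho^2.$$
By (13) and (14), $\Psi\le1+4s\varrho e^{-\gamma r/2}+6s^2\varrho^2$. Substituting in (12),

$$\log(1+\mathrm{Adv}_D^2)\le8Ls\varrho\,e^{-\gamma r/2}+12Ls^2\varrho^2.$$

Recall that $\varrho=Cr(r+D)/n$. For a small enough constant $c$ in the hypothesis, the right side is at most $\epsilon/2$. Hence $\mathrm{Adv}_D^2\le e^{\epsilon/2}-1\le\epsilon$. ∎

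**Proposition 4.2.** Simulate the protocol on the first $L$ data sets, with every node following its prescribed steps and with the protocol's time bound enforced. Under $\mathbb P$, this is an attack in which the Byzantine nodes run the protocol on forged data. Let $\hat U$ be the output, or any fixed orthonormal matrix if there is no valid output. Accept if the last node's data satisfy

$$\frac1{c_0s}\sum_{i=1}^s\mathbf 1\{z_i>1\}\big(\|\hat U^\top a_i\|^2-r\big)\ge\frac38.$$

Under $\mathbb Q$, given $\hat U$, this statistic has mean zero and variance at most $2r/(c_0^2s)\le9r/s$. By Chebyshev's inequality, the test accepts with probability at most $64r/s\le0.01$.

Under $\mathbb P$, the number of Byzantine nodes among the first $L$ is binomial with integer mean $\tau L$. It is therefore at most $\tau L$ with probability at least $1/2$. The last node is independently honest with probability at least $1/2$. So with probability at least $1/6$, the last node is honest and $\mathrm{SD}(\hat U)\le1/2$.

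In that case, condition on $\hat U$, $U^*$ and the last node's shift. By (1), the statistic has mean $\operatorname{tr}(P_{\hat U}\Gamma_{L+1})\ge3/4$, and it has the same variance bound. The test accepts with probability at least $0.99/6>0.16$. ∎
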